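# Exact Learning Rates for Support Vector Machines with Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, the worst-case excess misclassification error of the support vector machine with kernel $(1+\mathbf x\cdot\mathbf y)^d$ under Tsybakov noise of finite exponent and geometric noise. The bounds match for every degree $d$ and every regularization parameter $\lambda\le 1/m$, where $m$ is the sample size. With suitable parameters the unmodified algorithm attains the minimax rate, with no logarithmic factor. On the standard simplex this requires $\lambda$ to be exponentially small in $d$, and polynomially small values lose a power of $m$. The requirement disappears when the data are translated away from the origin.

## 1 Introduction

Polynomial kernels have been used in support vector machines (SVMs) since the work of Boser, Guyon, and Vapnik (1992). The resulting classifier has two tuning parameters, the degree and the regularization parameter. This paper describes how its worst-case error depends on both.

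Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $X\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(\mathbf x)=\mathbb E(y|\mathbf x)$. The misclassification error $\mathcal R(g)=\mathrm{Prob}\{g(\mathbf x)\ne y\}$ is minimized by the Bayes rule $f_c=\mathrm{sgn}(f_\rho)$, where $\mathrm{sgn}(0)=1$. Given an independent sample $\mathbf z=\{(\mathbf x_i,y_i)\}_{i=1}^m$ from $\rho$, the SVM outputs the sign of

$$f_{\mathbf z}=f_{\mathbf z,\lambda,d}:=\arg\min_{f\in\mathcal H_{K_d}}\Big\{\frac1m\sum_{i=1}^mV(y_if(\mathbf x_i))+\lambda\|f\|_{K_d}^2\Big\}.\tag{1.1}$$

Here $V(t)=(1-t)_+$, and $\mathcal H_{K_d}$ is the reproducing kernel Hilbert space of $K_d(\mathbf x,\mathbf y)=(1+\mathbf x\cdot\mathbf y)^d$.

Zhou and Jetter (2006) and Tong, Chen, and Peng (2008) analyzed scheme 1.1 under regularity conditions on $\rho_X$ and $f_c$. Tong (2016) replaced these by a Tsybakov noise exponent $q$ and a geometric noise exponent $\alpha$ (see section 2). Zeng, Wu, Lin, and Zhou (2019) obtained a faster rate under the same assumptions for the scheme with $\lambda=0$. The two rates are, respectively,

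$$m^{-\frac{\alpha(q+1)}{\alpha(q+2)+(n+1)(q+1)}}\qquad\text{and}\qquad\Big(\frac m{\log m}\Big)^{-\frac{\alpha(q+1)}{\alpha(q+2)+n(q+1)}}.\tag{1.2}$$

The second is the best earlier result we know for these kernels under these assumptions. More is known for gaussian kernels. Put

$$\nu=\frac{q+1}{q+2},\qquad\theta=\frac{q+1}{2\alpha(q+2)+n(q+1)},\qquad\beta=2\alpha\theta=\nu(1-n\theta).$$

Gaussian SVMs achieve $m^{-\beta}$ up to a factor $m^\epsilon$ (Steinwart & Christmann, 2008, chapter 8) or a power of $\log m$ (Hamm & Steinwart, 2021).

These upper bounds do not say what scheme 1.1 actually achieves with given parameters. We show that on the standard simplex, translated along the first axis by $r\in[0,1]$, its worst-case expected excess error has the exact order

$$\min\Big\{1,\ \kappa^{-2\alpha}+\Big(\frac{d^n}m\Big)^{\nu}\Big\},\qquad\kappa:=\min\Big\{d,\ rd+\sqrt{d\log(1/\lambda)}\Big\}.\tag{1.3}$$

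The constants are uniform in $m$, $d$, $r$, and $\lambda\le1/m$. The case $r=0$ is the setting of Tong (2016). Optimizing gives $m^{-\beta}$, which is the minimax rate. It improves both rates in equation 1.2 by a power of $m$ and has none of the extra factors in the cited gaussian bounds. For $n=2$ and $q=\alpha=1$, the exponents $2/9$ and $2/7$ become $2/5$. Equation 1.3 also identifies the parameter choices that fail to reach this rate.

The proof has three parts. Section 3 shows that the penalty leaves the SVM a spatial resolution of $1/\kappa$. Section 4 proves an oracle inequality with remainder $(d^n/m)^\nu$. The usual bounds for empirical risk minimization contain a further logarithm (Massart & Nédélec, 2006). Hanneke, Wang, and Xu (2026) recently removed it, by means of a new algorithm, for VC classes containing the Bayes rule. We remove it for hinge loss minimization itself, allowing an approximation error. Section 5 constructs distributions on which the SVM incurs each term of equation 1.3. The main theorem is in section 6.

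## 2 Definitions, Assumptions and Preliminaries

For the upper bounds, $X$ is any compact subset of $Q=[-2,2]^n$, and $r=\min\{1,\mathrm{dist}(\mathbf 0,X)\}$. For the lower bounds, $X$ is the simplex

$$\Delta_r=r\mathbf e_1+\Big\{\mathbf x:\ x_i\ge0,\ \sum_{i=1}^nx_i\le1\Big\},\qquad0\le r\le1,$$

where $\mathbf e_1$ is the first unit vector. We write $L=\log(1/\lambda)$ and define $\kappa$ by equation 1.3. Every distribution comes with a fixed Borel version of $f_\rho$ on all of $X$.

**Definition 1** (Tsybakov, 2004). *The measure $\rho$ has Tsybakov noise exponent $q\in[0,\infty)$, with constant $\hat c$, if*

$$\rho_X\{|f_\rho|\le t\}\le\hat c\,t^q\qquad\text{for all }t>0.\tag{2.1}$$

Let $X_1$, $X_{-1}$, and $X_0$ be the sets where $f_\rho$ is positive, negative, and zero. Put $\tau_{\mathbf x}=\mathrm{dist}(\mathbf x,X\setminus X_{\pm1})$ for $\mathbf x\in X_{\pm1}$, and $\tau_{\mathbf x}=0$ on $X_0$. The distance to the empty set is infinite.

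**Definition 2** (Steinwart & Scovel, 2007, in the normalization of Tong, 2016). *The measure $\rho$ has geometric noise exponent $\alpha>0$, with constant $c$, if*

$$\int_X|f_\rho(\mathbf x)|\exp(-\tau_{\mathbf x}^2/t)\,d\rho_X\le c\,t^\alpha\qquad\text{for all }t>0.\tag{2.2}$$

Unless stated otherwise, the constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $n,q,\alpha,\hat c,c$. The letter $C$ denotes absolute constants.

The space $\mathcal H_{K_d}$ consists of the polynomials of degree at most $d$ and has dimension $N=\binom{n+d}n\le(2d)^n$. The multinomial expansion of $K_d$ gives, in multi-index notation,

$$\Big\|\sum_{|\mathbf j|\le d}a_{\mathbf j}\mathbf x^{\mathbf j}\Big\|_{K_d}^2=\sum_{|\mathbf j|\le d}a_{\mathbf j}^2\binom d{\mathbf j}^{-1},\qquad\binom d{\mathbf j}=\frac{d!}{\mathbf j!\,(d-|\mathbf j|)!}.\tag{2.3}$$

Comparison with $f=0$ in equation 1.1 shows that $\|f_{\mathbf z}\|_{K_d}\le\lambda^{-1/2}$.

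Let $\mathcal E(f)=\mathbb EV(yf(\mathbf x))$, let $\pi$ denote clipping to $[-1,1]$, and put $h_f=|f_\rho|\,|\pi(f)-f_c|$. We use the standard relations (see Zhang, 2004)

$$\mathcal R(\mathrm{sgn}f)-\mathcal R(f_c)=\int_{\{\mathrm{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X\le\int_Xh_f\,d\rho_X=\mathcal E(\pi(f))-\mathcal E(f_c).\tag{2.4}$$

We call $f_0\in\mathcal H_{K_d}$ *admissible* if $|f_0|\le1$ on $X$. Its approximation error is

$$A(f_0)=\mathcal E(f_0)-\mathcal E(f_c)+\lambda\|f_0\|_{K_d}^2.$$

## 3 Approximation Error

The Bernstein polynomials used by Tong (2016) have resolution $k^{-1/2}$ at degree $k$. We use the classical Jackson kernels instead, which have resolution $k^{-1}$ (DeVore & Lorentz, 1993, chapter 7).

**Lemma 1.** *Assume equation 2.2. For every real $k>0$ there is a polynomial $P$ of degree at most $k$ with $|P|\le1$ on $Q$ and $\mathcal E(P)-\mathcal E(f_c)\lesssim k^{-2\alpha}$.*

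**Proof.** For $\mathbf u\in Q$, set $F(\mathbf u)=1$ if $\mathrm{dist}(\mathbf u,X_1)\le\mathrm{dist}(\mathbf u,X_{-1})$, and $F(\mathbf u)=-1$ otherwise. If $\mathbf x\in X_1\cup X_{-1}$ and $\|\mathbf u-\mathbf x\|<\tau_{\mathbf x}/2$, then $F(\mathbf u)=f_c(\mathbf x)$ by the triangle inequality.

Let $p=\lceil4\alpha\rceil$ and $l=\lfloor k/(n(p+1))\rfloor+1$. Let $\zeta_1,\dots,\zeta_n$ be independent, each with density on $[-\pi,\pi]$ proportional to $(\sin(lt/2)/\sin(t/2))^{2p+2}$. This function is an even trigonometric polynomial of degree $(p+1)(l-1)$. It is bounded by $\min\{l,\pi/|t|\}^{2p+2}$ and has integral $\asymp l^{2p+1}$. Hence $\mathbb E\|\zeta\|^p\lesssim l^{-p}\lesssim k^{-p}$. Define

$$P(2\cos\phi_1,\dots,2\cos\phi_n)=\mathbb E\,F\big(2\cos(\phi_1+\zeta_1),\dots,2\cos(\phi_n+\zeta_n)\big).$$

In each $\phi_i$, the right side is an even trigonometric polynomial of degree at most $(p+1)(l-1)$. So $P$ is an algebraic polynomial of total degree at most $k$, and $|P|\le1$ on $Q$. For $\mathbf x\in X_1\cup X_{-1}$,

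$$|P(\mathbf x)-f_c(\mathbf x)|\le2\,\mathrm{Prob}\{\|\zeta\|\ge\tau_{\mathbf x}/4\}\lesssim\min\{1,(k\tau_{\mathbf x})^{-p}\}.$$

Let $d\mu=|f_\rho|\,d\rho_X$. Equation 2.2 with $t=s^2$ gives $\mu\{\tau_{\mathbf x}\le s\}\le ec\,s^{2\alpha}$. By equation 2.4,

$$\mathcal E(P)-\mathcal E(f_c)\lesssim\int_0^1\mu\{\tau_{\mathbf x}\le v^{-1/p}/k\}\,dv\le ec\,k^{-2\alpha}\int_0^1v^{-2\alpha/p}\,dv\le2ec\,k^{-2\alpha}.\qquad\square$$

The next lemma bounds the penalty on such a polynomial when the kernel has a larger degree.

**Lemma 2.** *Let $P$ have degree at most $k\le d$, satisfy $|P|\le1$ on $[-1,1]^n$, and contain no monomial of degree less than $s$, where $s\ge0$. Then $\|P\|_{K_d}^2\le\exp(8nk^2/d-s)$.*

**Proof.** By V. Markov's coefficient inequality (see Natanson, 1964), a univariate polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ has $j$th coefficient at most $k^j/j!$ in modulus. Applying this in each variable gives $|a_{\mathbf j}|\le k^{|\mathbf j|}/\mathbf j!$ for the coefficients of $P$. Also $d!/(d-j)!\ge(d!)^{j/d}\ge(d/e)^j$. Equation 2.3 now yields

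$$\|P\|_{K_d}^2\le\sum_{|\mathbf j|\ge s}\frac{(ek^2/d)^{|\mathbf j|}}{\mathbf j!}\le e^{-s}\sum_{\mathbf j}\frac{(e^2k^2/d)^{|\mathbf j|}}{\mathbf j!}=\exp(e^2nk^2/d-s).\qquad\square$$

If $X$ avoids the origin, we can give $P$ a zero of high order there while hardly changing it on $X$. This is in the spirit of the incomplete polynomials of Lorentz (1977).

**Proposition 1.** *Assume equation 2.2 and $r>0$. There is $c_n\in(0,1)$, depending only on $n$, such that for all $d\ge1$ and $\lambda>0$ some admissible $f_0$ satisfies*

$$A(f_0)\lesssim(rd)^{-2\alpha}+(1+\lambda)e^{-c_nr^2d}.$$

**Proof.** Choose an odd integer $l\in[8\sqrt n/r,10\sqrt n/r]$, and let $T_l$ be the Chebyshev polynomial of degree $l$. Put

$$w(\mathbf x)=\Big(\frac{T_l(t)}{lt}\Big)^2,\qquad t=\frac{\|\mathbf x\|}{2\sqrt n}.$$

As $T_l(t)/t$ is even, $w$ is a polynomial in $\mathbf x$, of degree at most $20\sqrt n/r$. On $[0,1]$ we have $|T_l(t)|=|\sin(l\arcsin t)|\le\min\{1,lt\}$. Thus $w(\mathbf 0)=1$, $0\le w\le1$ on $Q$, and $w\le1/16$ on $X$.

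Set $\epsilon=(2560n^{3/2})^{-1}$ and $c_n=32n\epsilon^2=\epsilon/(80\sqrt n)$. Let $k=\epsilon rd$, $s=\lfloor2c_nr^2d\rfloor$, and

$$g=\sum_{i=0}^s\binom{2s}iw^i(1-w)^{2s-i}.$$

Then $\deg g\le40\sqrt n\,s/r\le k$ and $0\le g\le1$ on $Q$. On $X$ we have $1-g\le4^s16^{-s}=4^{-s}$. Since $(1-w)^s$ divides $g$, there is no monomial of degree less than $s$ in $g$.

Take $f_0=gP$ with $P$ from lemma 1. Its degree is at most $2k\le d$, so it is admissible, and $\mathcal E(f_0)\le\mathcal E(P)+4^{-s}$. Lemma 2 gives $\|f_0\|_{K_d}^2\le\exp(c_nr^2d-s)$. The claim follows from $s\ge2c_nr^2d-1$. $\square$

**Theorem 1.** *Assume equation 2.2. For all $d\ge1$ and $0<\lambda<1$ there is an admissible $f_0$ with $A(f_0)\lesssim\kappa^{-2\alpha}+\lambda^\beta$.*

**Proof.** If $c_nr^2d\ge L$, then $\kappa\le2rd$ and $e^{-c_nr^2d}\le\lambda\le\lambda^\beta$, so proposition 1 applies.

Otherwise $\kappa^2\le4dL/c_n$. Take $f_0=P$ from lemma 1, with $k=\kappa\sqrt{(1-\beta)c_n/(32n)}\le d$. Lemma 2 with $s=0$ gives $\lambda\|P\|_{K_d}^2\le\lambda e^{(1-\beta)L}=\lambda^\beta$. $\square$

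## 4 Sample Error

We need three known estimates. Write $\mathcal N(U,\varepsilon)$ for the Euclidean covering number of $U\subset\mathbb R^m$.

Consider a class of functions $\mathbf x\mapsto\phi_{\mathbf x}(f(\mathbf x))$, $f\in\mathcal H_{K_d}$, where each $\phi_{\mathbf x}:\mathbb R\to[-3,3]$ is continuous and monotone. Its pseudo-dimension is at most $N$, so theorems 6 and 7 of Haussler (1992) apply. The first shows that any set $U$ of vectors of values of the class at $m$ points satisfies

$$\log\mathcal N(U,\varepsilon)\le CN\log(e+m/\varepsilon^2).\tag{4.1}$$

The second shows that if the class is nonnegative and $\omega\ge1$, then with probability at least $1-e^{-\omega}$ all its members $h$ satisfy

$$\int_Xh\,d\rho_X\le\frac3m\sum_{i=1}^mh(\mathbf x_i)+C\,\frac{N\log(e+m/N)+\omega}m.\tag{4.2}$$

Measuring capacity by the dimension alone, without a norm bound, follows Zeng et al. (2019).

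The third estimate is Dudley's inequality (Vershynin, 2018, theorem 8.1.6). Suppose that $\xi$ has independent centered coordinates bounded by 2 and that $\mathbf 0\in U$. Then with probability at least $1-2e^{-v}$,

$$\sup_{\mathbf u\in U}\xi\cdot\mathbf u\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(U,\varepsilon)}\,d\varepsilon+\sqrt v\,\mathrm{diam}\,U\Big).\tag{4.3}$$

Using equation 4.1 at all scales would cost a logarithm in the rate. At large scales we use a packing bound that allows each vector a few uncontrolled coordinates. Its proof adapts the random extraction argument of Dudley (1978).

**Lemma 3.** *Let $I$ be a finite set, let $s,S>0$, and let $g_1,\dots,g_M$ lie in a subspace of $\mathbb R^I$ of dimension at most $N$. Suppose that for each $a$ there is $B_a\subset I$ with*

$$|B_a|\le s/48,\qquad\sum_{i\notin B_a}g_a(i)^2\le S,$$

*and that $\sum_{i\in I}\min\{1,(g_a(i)-g_b(i))^2\}\ge s$ whenever $a\ne b$. Then $M\le(3+12\sqrt{S/s})^{2N}$.*

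**Proof.** Assume $M\ge2$. Let $n_i$, $i\in I$, be independent Poisson variables with mean $p=24(\log M)/s$. Define a random seminorm by $\|g\|_*^2=\sum_in_ig(i)^2$.

Fix $a\ne b$ and put $\gamma_i=\min\{1,(g_a(i)-g_b(i))^2\}$. Since $1-e^{-\gamma}\ge(1-e^{-1})\gamma$ on $[0,1]$,

$$\mathrm{Prob}\{\|g_a-g_b\|_*^2\le ps/2\}\le e^{ps/2}\,\mathbb Ee^{-\sum_in_i\gamma_i}\le e^{ps/2-(1-e^{-1})ps}\le e^{-ps/8}=M^{-3}.$$

So, outside an event of probability at most $1/(2M)$, all pairwise distances exceed $\sqrt{ps/2}$. When they do, a volume comparison shows that the number $Z$ of indices with $\|g_a\|_*^2\le2pS$ is at most $(1+4\sqrt{S/s})^N$. Therefore

$$\mathbb EZ\le(1+4\sqrt{S/s})^N+1/2.$$

On the other hand, the $n_i$ vanish on $B_a$ with probability at least $e^{-ps/48}=M^{-1/2}$. Independently of this, $\sum_{i\notin B_a}n_ig_a(i)^2\le2pS$ with probability at least $1/2$. Hence $\mathbb EZ\ge\sqrt M/2$. Comparing the two bounds proves the lemma. $\square$

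The hinge loss supplies the small sets $B_a$. Where both labels are likely, it penalizes large values of $|f|$ of either sign. Where one label dominates, estimation is fast enough to absorb a logarithm. A separation by noise level also underlies the algorithm of Hanneke et al. (2026). Here it occurs only in the proof.

**Proposition 2.** *Let $\rho$ be arbitrary, $f_0$ admissible, $0<t\le1$, $0<\delta<1$, and $\omega=\log(4/\delta)$. With probability at least $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_c)\le C\Big(A(f_0)+t\,\rho_X\{|f_\rho|<t\}+\frac{N+\omega}{mt}+\frac{N\log(e+m/N)}m\Big).\tag{4.4}$$

*If equation 2.1 holds, then with probability at least $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_c)\lesssim A(f_0)+\Big(\frac{N+\omega}m\Big)^\nu.\tag{4.5}$$

**Proof.** In steps 1 to 3 we condition on $\mathbf x_1,\dots,\mathbf x_m$.

*Step 1: A basic inequality.* Write $\eta_i=|f_\rho(\mathbf x_i)|$, $\sigma_i=f_c(\mathbf x_i)$, $\xi_i=y_i-f_\rho(\mathbf x_i)$, and $I=\{i:\eta_i\le1/2\}$. Let $[f]_i$ be $f(\mathbf x_i)$ clipped to $[-2,2]$ if $i\in I$, and to $[-1,1]$ otherwise. The conditional excess loss of a value $v$ at $\mathbf x_i$ is

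$$E_i(v)=\mathbb E[V(y_iv)-V(y_i\sigma_i)]=\eta_i|\pi(v)-\sigma_i|+\tfrac12\big(1-f_\rho(\mathbf x_i)\,\mathrm{sgn}\,v\big)(|v|-1)_+.$$

Put $D(f)=\sum_iE_i([f]_i)$. Then $D(f)\ge\sum_ih_f(\mathbf x_i)$, with equality for $f=f_0$. For $i\in I$, the coefficient of $(|v|-1)_+$ is at least $1/4\ge\eta_i/2$. Consequently

$$E_i([f]_i)\ge\tfrac12\eta_i\,|[f]_i-\sigma_i|\ \text{ for all }i,\qquad\#\{i\in I:|f(\mathbf x_i)|>2\}\le4D(f).\tag{4.6}$$

Let $b(v)=(v+\pi(v))/2$. This function is increasing and 1-Lipschitz, and $V(y_iv)-\mathbb EV(y_iv)=-\xi_ib(v)$. Define $\mathbf u(f)\in\mathbb R^m$ by $u_i(f)=b([f]_i)-b(f_0(\mathbf x_i))$. Clipping at a level of at least 1 does not increase the hinge loss. Comparing $f_{\mathbf z}$ with $f_0$ in equation 1.1 therefore gives

$$D(f_{\mathbf z})\le D(f_0)+m\lambda\|f_0\|_{K_d}^2+\xi\cdot\mathbf u(f_{\mathbf z}).\tag{4.7}$$

*Step 2: Local entropy.* Let $m_t=\#\{i:\eta_i<t\}$. For an absolute constant $C_0\ge1$ to be chosen, set

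$$R_0=2D(f_0)+2m\lambda\|f_0\|_{K_d}^2+tm_t+C_0\Big(\frac{N+\omega}t+N\log(e+m/N)\Big).$$

Fix $R\ge R_0$ and let $U_R=\{\mathbf u(f):f\in\mathcal H_{K_d},\ D(f)\le R\}$. This set contains $\mathbf u(f_0)=\mathbf 0$. If $D(f)\le R$, then equation 4.6 and the bound $|[f]_i-f_0(\mathbf x_i)|\le3$ give

$$\sum_i([f]_i-f_0(\mathbf x_i))^2\le9m_t+\frac6t\big(D(f)+D(f_0)\big)\le\frac{18R}t=:S.\tag{4.8}$$

So $U_R$ lies in the ball of radius $\sqrt S$ about $\mathbf 0$.

Suppose that $D(f),D(f')\le R$. For $i\notin I$ we have $|[f]_i-\sigma_i|\le2E_i([f]_i)$ and $|[f]_i-[f']_i|\le2$. Hence $\sum_{i\notin I}([f]_i-[f']_i)^2\le8R$, and

$$\|\mathbf u(f)-\mathbf u(f')\|^2\le8R+16\sum_{i\in I}\min\{1,(f(\mathbf x_i)-f'(\mathbf x_i))^2\}.$$

If $\|\mathbf u(f)-\mathbf u(f')\|\ge\varepsilon\ge80\sqrt R$, the last sum is at least $s:=\varepsilon^2/32\ge200R$.

Given an $\varepsilon$-separated subset of $U_R$, apply lemma 3 to the corresponding vectors $(f(\mathbf x_i)-f_0(\mathbf x_i))_{i\in I}$, with exceptional sets $\{i\in I:|f(\mathbf x_i)|>2\}$. These sets have size at most $4R\le s/48$ by equation 4.6, and equation 4.8 controls the other coordinates. We obtain

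$$\log\mathcal N(U_R,\varepsilon)\le2N\log(3+68\sqrt S/\varepsilon)\qquad\text{for }\varepsilon\ge80\sqrt R.\tag{4.9}$$

*Step 3: Chaining and peeling.* In equation 4.3, use equation 4.1 for $\varepsilon<80\sqrt R$ and equation 4.9 for $80\sqrt R\le\varepsilon\le\sqrt S$. Larger $\varepsilon$ contribute nothing. Since $R\ge N$, with probability at least $1-2e^{-v}$,

$$\sup_{\mathbf u\in U_R}\xi\cdot\mathbf u\le C\Big(\sqrt{RN\log(e+m/N)}+\sqrt{R(N+v)/t}\Big).$$

Take $R=R_j=2^jR_0$ and $v=\omega+j$ for $j\ge1$. The right side is at most $2CR_j/\sqrt{C_0}$, which is at most $R_j/4$ once $C_0$ is large enough. These bounds hold simultaneously with probability at least $1-2e^{-\omega}$.

On that event $D(f_{\mathbf z})\le R_0$. Indeed, if $R_{j-1}<D(f_{\mathbf z})\le R_j$ for some $j\ge1$, equation 4.7 would give $D(f_{\mathbf z})\le R_0/2+R_j/4\le R_{j-1}$, a contradiction.

*Step 4: Removing the conditioning.* The quantity $2D(f_0)+tm_t$ is a sum of independent variables with values in $[0,5]$. By Bernstein's inequality, with probability at least $1-e^{-\omega}$ it is at most

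$$4m\big(\mathcal E(f_0)-\mathcal E(f_c)\big)+2mt\,\rho_X\{|f_\rho|<t\}+C\omega.$$

Equation 4.2 applies to the functions $h_f=|f_\rho|(1-f_c\,\pi(f))$. Combining it with $\sum_ih_{f_{\mathbf z}}(\mathbf x_i)\le R_0$ and equation 2.4 proves equation 4.4. The total failure probability is at most $4e^{-\omega}=\delta$.

Equation 4.5 is trivial if $N+\omega>m$, because its left side is at most 2. Otherwise take $t=((N+\omega)/m)^{1/(q+2)}$, and use $x\log(e+1/x)\lesssim x^\nu$ on $(0,1]$, which holds because $\nu<1$. $\square$

## 5 Lower Bounds

Fix $\hat c\ge1$ and $c\ge2(4\alpha/e)^\alpha$. Let $\mathcal P_r$ be the set of distributions on $\Delta_r\times\{-1,1\}$ satisfying equations 2.1 and 2.2, and define

$$W_r(m,d,\lambda)=\sup_{\rho\in\mathcal P_r}\mathbb E\big[\mathcal R(\mathrm{sgn}f_{\mathbf z,\lambda,d})-\mathcal R(f_c)\big].$$

Throughout this section $m\ge3$ and $0<\lambda\le1/m$, so that $L\ge1$ and $\kappa\ge1$. Since $e^{-x}\le(\alpha/(ex))^\alpha$ for $x>0$, a sufficient condition for equation 2.2 is

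$$\int_X|f_\rho(\mathbf x)|\,(2\tau_{\mathbf x})^{-2\alpha}\,d\rho_X\le2.\tag{5.1}$$

We start with a standard hypercube of distributions, of the kind used by Massart and Nédélec (2006) and Audibert and Tsybakov (2007). Let $a=1/(4n)$ and $\mathbf x_*=(r+1)\mathbf e_1$. Given an integer $l\ge1$ with $M=l^n\le m$, divide the cube

$$\Gamma=(r+\tfrac14)\mathbf e_1+[0,a]^n\subset\Delta_r$$

into $M$ equal subcubes with centers $\mathbf v_1,\dots,\mathbf v_M$. Put

$$\eta_0=\min\{1/4,a^{2\alpha}\},\qquad\eta=\eta_0(M/m)^{1/(q+2)}.$$

For $\sigma\in\{-1,1\}^M$, let $\rho_\sigma$ have marginal mass $\eta^q/M$ at each $\mathbf v_j$ and the remaining mass at $\mathbf x_*$. Its regression function equals $\sigma_j\eta$ on the $j$th subcube and 1 outside $\Gamma$. Every $\rho_\sigma$ satisfies equation 2.1.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is

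$$\frac{m\eta^q}M\,\eta\log\frac{1+\eta}{1-\eta}\le3\eta_0^{q+2}\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance satisfies

$$\mathrm{TV}(\rho_\sigma^m,\rho_{\sigma'}^m)\le1/3.\tag{5.2}$$

**Lemma 4.** *For every learning algorithm $\mathbf z\mapsto g_{\mathbf z}$, we have $\sup_{\rho\in\mathcal P_r}\mathbb E[\mathcal R(g_{\mathbf z})-\mathcal R(f_c)]\gtrsim m^{-\beta}$.*

**Proof.** Take $l=\lfloor m^\theta\rfloor$. Then $\tau_{\mathbf x_*}\ge1/2$, $\tau_{\mathbf v_j}\ge a/(2l)$, and $\eta^{q+1}(l/a)^{2\alpha}\le\eta_0^{q+1}a^{-2\alpha}\le1$. So equation 5.1 holds for every $\rho_\sigma$.

We apply Assouad's argument. Draw $\sigma$ uniformly. By equation 5.2, $g_{\mathbf z}(\mathbf v_j)\ne\sigma_j$ with probability at least $1/3$ for each $j$. The average excess error is thus at least $\eta^{q+1}/3\gtrsim m^{-\beta}$. $\square$

The next two bounds concern the SVM itself. The first shows that no $\lambda\le1/m$ prevents overfitting when the degree is too large.

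**Proposition 3.** $W_r(m,d,\lambda)\gtrsim\min\{1,d^n/m\}^\nu$.

**Proof.** Lemma 4 gives the claim if $d\le m^\theta$ or if $m$ is bounded by a constant. So let $d>m^\theta$ and let $m$ be large. Put $B=24(6e/a)^n$, and fix $\epsilon>0$ so small that

$$(n+1)\epsilon\le(2B)^{-2},\qquad\eta_0^q\,\epsilon^{-2n/(q+2)}\ge3.$$

Take $l=\lfloor\epsilon\min\{d,m^{1/n}\}\rfloor$. Since $l\ge\lfloor\epsilon m^\theta\rfloor$, we may assume $2^l>2\sqrt m$. Use $\rho_\sigma$ with all $\sigma_j=1$. Its regression function is positive everywhere, so it belongs to $\mathcal P_r$.

We first show that the value of a polynomial at a single atom can be changed at negligible cost. Let $\Lambda_j$ be the tensor product Lagrange polynomial that equals 1 at $\mathbf v_j$ and 0 at the other centers. With $v_{j1}$ the first coordinate of $\mathbf v_j$, put

$$\psi_j(\mathbf x)=\Big(\frac{x_1}{v_{j1}}\Big)^l\,\frac{r+1-x_1}{r+1-v_{j1}}\,\Lambda_j(\mathbf x).$$

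This polynomial equals 1 at $\mathbf v_j$ and vanishes at all other atoms, including $\mathbf x_*$.

Each univariate factor of $\Lambda_j$ has $l$ nodes in $[0,2]$ with spacing $a/l$. For the $i$th node, the absolute values of its coefficients sum to at most

$$\frac{(3l/a)^{l-1}}{(i-1)!\,(l-i)!}\le\frac{(6l/a)^{l-1}}{(l-1)!}\le(6e/a)^l.$$

Since $v_{j1}\ge1/4$ and $r+1-v_{j1}\ge1/2$, the corresponding sum for $\psi_j$ is at most $4^l\cdot6\cdot(6e/a)^{nl}\le B^l$. Every monomial of $\psi_j$ has a degree $k$ with $l\le k\le(n+1)l\le(2B)^{-2}d$. By equation 2.3, its squared norm is at most $\binom dk^{-1}\le(k/d)^k\le(2B)^{-2l}$. Hence $\|\psi_j\|_{K_d}\le2^{-l}$.

Let $n_j^\pm$ count the sample points at $\mathbf v_j$ with label $\pm1$. We claim that $n_j^->n_j^+$ forces $f_{\mathbf z}(\mathbf v_j)<0$. Otherwise, replace $f_{\mathbf z}$ by $f_{\mathbf z}-t\psi_j$ with $0<t\le1$. The empirical loss falls by at least $t/m$. The penalty rises by at most $2t\sqrt\lambda\,2^{-l}+O(t^2)$, and $2\sqrt\lambda\,2^{-l}<1/m$. For small $t$ this contradicts minimality.

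The expected number of sample points at $\mathbf v_j$ is $\eta_0^q(m/M)^{2/(q+2)}\ge3$. Given any positive number of them, a tie has probability at most $1/2$. So $\mathrm{Prob}\{n_j^+\ne n_j^-\}\ge(1-e^{-3})/2$. Flipping $\sigma_j$ interchanges the roles of $n_j^+$ and $n_j^-$, so equation 5.2 gives

$$\mathrm{Prob}\{n_j^+>n_j^-\}\le\mathrm{Prob}\{n_j^->n_j^+\}+1/3.$$

It follows that $\mathrm{Prob}\{n_j^->n_j^+\}\ge1/15$. The expected excess error is therefore at least $\eta^{q+1}/15\gtrsim\min\{1,d^n/m\}^\nu$. $\square$

The second bound shows that the resolution $1/\kappa$ cannot be improved. A lower bound on the hinge risk would not suffice, because a polynomial of tiny amplitude can still have the correct signs. We exclude this possibility by making one class much heavier than the other.

**Proposition 4.** $W_r(m,d,\lambda)\gtrsim\kappa^{-2\alpha}$.

**Proof.** Let $s=\kappa/d=\min\{1,r+\sqrt{L/d}\}$. Then $r\le s$ and $ds^2\ge1$. Put $J=\lceil10ds^2\rceil\le11ds^2$ and $T=[r,r+s/2]\subset[0,3s/2]$. Let $p(t)=f_{\mathbf z}(t\mathbf e_1)$, and let $p_J$ be its Taylor polynomial of degree $J$ at 0. We claim that for every sample,

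$$|p-p_J|<1/4\quad\text{on }T.\tag{5.3}$$

If $s=1$, then $J\ge d$ and $p=p_J$. If $s<1$, then $L\le ds^2$. For complex $\zeta$ with $|\zeta|=3s$, equation 2.3 and the Cauchy–Schwarz inequality give

$$|p(\zeta)|\le\|f_{\mathbf z}\|_{K_d}(1+|\zeta|^2)^{d/2}\le e^{L/2+9ds^2/2}\le e^{5ds^2}.$$

By Cauchy's estimates, $|p-p_J|\le e^{5ds^2}2^{-J}\le e^5/2^{10}<1/4$ on $T$. This proves equation 5.3.

Let $M=4J$. Divide $T$ into $2M$ consecutive intervals of length $h=s/(4M)\ge1/(176\kappa)$, with midpoints $t_1<\dots<t_{2M}$. Set $f_\rho(\mathbf x)=-1$ if $x_1$ lies in an even-numbered interval, and $f_\rho(\mathbf x)=1$ otherwise. With $w=\frac12(176\kappa)^{-2\alpha}$, place mass $w/M$ at each positive atom $t_{2i-1}\mathbf e_1$, mass $w/(64M)$ at each negative atom $t_{2i}\mathbf e_1$, and the rest at $\mathbf x_*$.

The labels are deterministic, so equation 2.1 holds. Equation 5.1 holds because $\tau_{t_i\mathbf e_1}\ge h/2$, $\tau_{\mathbf x_*}\ge1/2$, and $\frac{65}{64}wh^{-2\alpha}\le1$.

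Let $\mu=mw/M$. If $\mu<64$, then $\kappa^{-2\alpha}\lesssim M/m\le44d/m$. As $\kappa\ge1$, this gives $\kappa^{-2\alpha}\lesssim\min\{1,d^n/m\}^\nu$, and proposition 3 finishes the proof. So assume $\mu\ge64$.

Let $n^-$ be the number of negative labels in the sample, so that $\mathbb En^-=\mu M/64$. The constant function 1 has norm 1. Comparing it with $f_{\mathbf z}$ gives

$$\sum_{i=1}^mV(y_if_{\mathbf z}(\mathbf x_i))\le2n^-+m\lambda\le2n^-+1.$$

Let $Z=\#\{i\le M:p(t_{2i-1})<1/2\}$. An atom counted by $Z$ and sampled at least $\mu/2$ times contributes at least $\mu/4$ to the left side. By Chebyshev's inequality, each atom $t_{2i-1}\mathbf e_1$ is sampled fewer than $\mu/2$ times with probability at most $4/\mu$. Therefore

$$\mathbb EZ\le\frac4\mu\Big(\frac{\mu M}{32}+1\Big)+\frac{4M}\mu\le\frac M4.$$

If $p(t_{2i-1})\ge1/2$ and $p(t_{2i})<0$, equation 5.3 shows that $p_J-1/4$ changes sign in $(t_{2i-1},t_{2i})$. This can happen for at most $J=M/4$ indices. Hence at least $3M/4-Z$ negative atoms are misclassified. The expected excess error is at least $(M/2)\cdot w/(64M)=w/128\gtrsim\kappa^{-2\alpha}$. $\square$

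## 6 Learning Rates

We can now combine the upper and lower estimates.

**Theorem 2.** *Let $0\le q<\infty$, $\alpha>0$, $m\ge3$, $d\ge1$, and $0<\lambda\le1/m$. Put $\kappa=\min\{d,\ rd+\sqrt{d\log(1/\lambda)}\}$.*

*(a) Let $X\subset[-2,2]^n$ be compact, let $r=\min\{1,\mathrm{dist}(\mathbf 0,X)\}$, and let $\rho$ satisfy equations 2.1 and 2.2. For every $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal R(\mathrm{sgn}f_{\mathbf z,\lambda,d})-\mathcal R(f_c)\lesssim\kappa^{-2\alpha}+\Big(\frac{d^n+\log(4/\delta)}m\Big)^{\frac{q+1}{q+2}}.$$

*(b) Let $\hat c\ge1$ and $c\ge2(4\alpha/e)^\alpha$. For every $r\in[0,1]$,*

$$W_r(m,d,\lambda)\asymp\min\Big\{1,\ \kappa^{-2\alpha}+\Big(\frac{d^n}m\Big)^{\frac{q+1}{q+2}}\Big\}.$$

*All constants depend only on $n,q,\alpha,\hat c,c$.*

**Proof.** Insert theorem 1 into equation 4.5, and use equation 2.4 and $N\le(2d)^n$. The term $\lambda^\beta$ is absorbed because

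$$\lambda^\beta\le m^{-\beta}\le d^{-2\alpha}+(d^n/m)^\nu\le\kappa^{-2\alpha}+(d^n/m)^\nu.$$

The middle inequality follows by considering $d\le m^\theta$ and $d>m^\theta$ separately. This proves part a.

Integrating the tail bound gives the upper estimate in part b, since the excess error never exceeds 1. Propositions 3 and 4 give the lower estimate. $\square$

**Corollary 1.** *Under the assumptions of theorem 2a on $X$ and $\rho$, each of the following choices gives, with probability at least $1-\delta$, an excess misclassification error*

$$\lesssim m^{-\frac{2\alpha(q+1)}{2\alpha(q+2)+n(q+1)}}+\Big(\frac{\log(4/\delta)}m\Big)^{\frac{q+1}{q+2}}.$$

1. *Take $d=\lceil m^\theta\rceil$ and any $0<\lambda\le e^{-d}/m$.*
2. *If $\mathbf 0\notin X$, take $d=\lceil m^\theta\rceil$ and any $0<\lambda\le1$. The constant then also depends on $r$.*
3. *For $m\ge6$, train on $\lfloor m/2\rfloor$ points with $\lambda=e^{-d}/m$ for each power of two $d\le m$. Keep the classifier with the fewest errors on the remaining points.*

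*The third choice uses neither $q$ nor $\alpha$. No algorithm has a rate of smaller order than $m^{-\beta}$ uniformly over $\mathcal P_r$.*

**Proof.** In case 1 we have $\kappa=d$. In case 2, use proposition 1 in equation 4.5. The last assertion is lemma 4.

Case 3 is the usual hold-out argument. By theorem 2a, a candidate with $d\asymp m^\theta$ satisfies the bound with probability at least $1-\delta/2$. Condition on the training points. Let $\varepsilon_g$ be the excess error of a candidate $g$, and $\hat\varepsilon_g$ its empirical counterpart on the remaining points. Equations 2.1 and 2.4 give

$$\rho_X\{g\ne f_c\}\le\inf_{t>0}\,(\hat c\,t^q+\varepsilon_g/t)\lesssim\varepsilon_g^{q/(q+1)}.$$

Put $\omega'=\log(4(1+\log_2m)/\delta)$. If $\omega'\le m$, the inequalities of Bernstein and Young show that, with probability at least $1-\delta/2$, all candidates satisfy

$$|\hat\varepsilon_g-\varepsilon_g|\le\varepsilon_g/2+O\big((\omega'/m)^\nu\big).$$

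The selected classifier then has excess error at most $3\min_g\varepsilon_g+O((\omega'/m)^\nu)$. This last bound is trivial if $\omega'>m$. Finally, $((\log\log m)/m)^\nu\lesssim m^{-\beta}$ because $\beta<\nu$. $\square$

**Corollary 2.** *On the standard simplex $\Delta_0$, with $\hat c$ and $c$ as in theorem 2b, the following hold as $m\to\infty$.*

1. *Sequences $d=d(m)$ and $\lambda=\lambda(m)\le1/m$ satisfy $W_0=O(m^{-\beta})$ if and only if $d$ has order $m^\theta$ and $\log(1/\lambda)$ has order at least $m^\theta$.*
2. *For fixed $b\ge1$, with constants also depending on $b$,*
$$\inf_{d\ge1}W_0(m,d,m^{-b})\asymp(m\log^nm)^{-\frac{\alpha(q+1)}{\alpha(q+2)+n(q+1)}}.$$
3. *Let $\theta_0=\frac{q+1}{(n+1)(q+1)+\alpha(q+2)}$. The parameters $d=\lceil m^{\theta_0}\rceil$ and $\lambda=\exp\{-3(n+2)m^{\theta_0}\}$, for which Tong (2016) proved the rate $m^{-\alpha\theta_0}$, give*
$$W_0\asymp m^{-(\alpha+\min\{\alpha,\nu\})\theta_0}.$$

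**Proof.** Apply theorem 2b with $\kappa=\min\{d,\sqrt{dL}\}$. The rate $m^{-\beta}$ is equivalent to $d$ having order at most $m^\theta$ and $\kappa$ having order at least $m^\theta$. This gives part 1.

In part 2 we have $\kappa^2\le bd\log m$, with equality when $d\ge b\log m$. Balancing $(d\log m)^{-\alpha}$ against $(d^n/m)^\nu$ gives the stated order, at a degree that exceeds $b\log m$ for large $m$.

In part 3 we have $\kappa=d$ and $\nu(1-n\theta_0)=(\alpha+\nu)\theta_0$. $\square$

Theorem 2 also holds for $\lambda=0$, with $\kappa=d$ and any measurable choice of minimizer. Lemma 1 replaces theorem 1, proposition 2 is unchanged, the penalty disappears from proposition 3, and only the case $s=1$ occurs in proposition 4. Thus the estimator of Zeng et al. (2019) attains $m^{-\beta}$ once its degree is chosen of order $m^\theta$.

The matching bounds concern finite $q$. If $|f_\rho|\ge t_0>0$ almost surely, we can use equation 4.4 with $t=t_0$. Together with theorem 1, this gives the rate $(m/\log m)^{-2\alpha/(2\alpha+n)}$ for $d=\lceil(m/\log m)^{1/(2\alpha+n)}\rceil$ and $\lambda\le e^{-d}$. We do not know whether scheme 1.1 needs the logarithm in this limiting case.
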